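# Reserve Prices in Ascending Auctions with a Fixed but Unknown Number of Bidders: Exact Revenue Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** I determine how much revenue a seller can secure by choosing a reserve price from past transaction prices, without observing the number of bidders. The auctions are ascending, values are symmetric, independent, private and bounded, and past reserve prices were nonbinding. The number of bidders $n\ge2$ is the same in every auction.

A seller who acts as if there were $2+\sqrt2$ bidders earns at least $2^{-1/4}\approx84.1\%$ of the revenue from the optimal reserve price, whatever $n$ is. A lottery over two reserve prices earns at least $(1+2^{-1/4})/2\approx92.0\%$. With $L$ auctions, log-linear covariates and a Lipschitz value density, both guarantees are attained up to an error of order $L^{-1/2}$. Neither constant can be improved with any amount of data, even if the value density is infinitely differentiable. I also give the exact constants for any known bounds on $n$. If instead the number of bidders varies across auctions, with an unknown distribution and no known upper bound, no positive share can be guaranteed.

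## 1 Introduction

Transaction prices are often the only record left by an ascending auction. Under the symmetric independent private values (IPV) paradigm, they identify the value distribution when the number of bidders $n$ is known (Athey and Haile, 2002). Zincenko (2026) builds on this fact to estimate the expected revenue function and the set of optimal reserve prices. His first suggestion for further work is the case of unobserved $n$, for which he proposes a sensitivity analysis.

This paper determines how far his approach extends to that case. Different values of $n$ can generate the same prices and call for very different reserve prices, so the optimal reserve price cannot be estimated consistently. I therefore ask what share of the optimal revenue the seller can still guarantee. The benchmark is the best reserve price for a seller who knows both $n$ and the value distribution.

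Suppose that $n$ is constant across auctions and known to satisfy $2\le\underline n\le n\le\bar n\le\infty$, and let
$$
\rho:=\left(\frac{1-1/\underline n}{1-1/\bar n}\right)^{1/4}.
$$
Under the remaining assumptions of Zincenko (2026), the largest share that a single reserve price can guarantee is exactly $\rho$. The largest expected share that a lottery can guarantee is exactly $(1+\rho)/2$. With no information beyond $n\ge2$, these are $84.1\%$ and $92.0\%$.

The first guarantee is attained by running the usual plug-in estimator with a fractional number of bidders, equal to $2+\sqrt2$ in that case. The second is attained by a lottery over two reserve prices. The matching impossibility result uses two data-generating processes with identical observables, so it applies to every procedure and every sample size.

The guarantees rest on one identity. Hold the price distribution fixed and consider the probability that exactly one bidder meets the reserve price. Its elasticity with respect to $\sqrt{n/(n-1)}$ has a closed form and always lies between zero and one. The identity also shows that revenue is concave and nearly linear in this index. A lottery designed for the two extreme values of $n$ therefore protects the seller at every value in between.

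The closest related work is Tang and Wang (2026). They study mechanisms that maximize worst-case revenue when the seller knows the distribution of one order statistic, and they allow asymmetric bidders. Their Proposition 5.2 bounds the revenue from a reserve price from below uniformly in $n$, and I claim no novelty for the lower envelope of the revenue curves below. Their criterion is the level of worst-case revenue, whereas mine is revenue relative to the optimum at the true parameters. The distinction matters: in the present model with unrestricted $n$, the reserve price that maximizes worst-case revenue guarantees a share of only $2^{-1/2}\approx70.7\%$.

Other work handles an unknown number of bidders with additional information. Song (2004) and Freyberger and Larsen (2022) use two order statistics, and Qi (2025) uses the number of active bidders. Bugni and Wang (2023) let the number of bidders diverge, while Guerre and Luo (2022) exploit equilibrium bidding in first-price auctions.

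Aryal and Kim (2013) and Jun and Pinkse (2024) choose reserve prices when weak assumptions on bidding cause partial identification. Manski (2007) shows that randomization can reduce worst-case regret under partial identification. Menzel and Morganti (2013) study the non-Lipschitz behavior of the order-statistic inversion, which drives my least favorable example.

Section 2 sets out the framework, and Section 3 describes how revenue depends on the presumed number of bidders. Section 4 gives the guarantees and Section 5 the impossibility results. Section 6 concludes. Proofs are in the Appendix, except for those of two auxiliary lemmas, which are in the Supplementary Material.

**Notation.** I write $x\vee y=\max\{x,y\}$, $x\wedge y=\min\{x,y\}$, $x_+=x\vee0$ and $1/\infty=0$. For a function $g$ and a lottery $\mu$ over reserve prices, $g(\mu):=\int g\,d\mu$.

## 2 Framework

### 2.1 Auction model and expected revenue

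A risk-neutral seller with value $v_s\ge0$ offers one object to $n$ bidders with i.i.d. private values. Let $W$ be the second-highest value, and let $S(r):=\mathbb P(W\ge r)$. I call the law of $W$ the *price distribution*. It has compact support throughout.

Given a reserve price $r$, the object is sold if the highest value is at least $r$, and the winner pays $r\vee W$. A reserve price below $v_s$ never does better than $v_s$ itself, so I take $r\ge v_s$.

For real $m\ge2$ and $y\in[0,1]$, let $q_m(y)$ be the unique $q\in[0,1]$ solving
$$
y=1-(1-q)^m-mq(1-q)^{m-1}=m(m-1)\int_0^q t(1-t)^{m-2}\,dt. \tag{1}
$$
Set $a_m(y):=1-[1-q_m(y)]^m$. For integer $m$, this is the probability that at least one of $m$ bidders meets a threshold, when at least two do so with probability $y$. The Poisson counterpart is $a_\infty(y):=1-e^{-\lambda}$, where $\lambda\in[0,\infty]$ solves $y=1-(1+\lambda)e^{-\lambda}$.

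For $m\in[2,\infty]$, define
$$
g_m(r):=(r-v_s)\,a_m[S(r)]+\mathbb E(W-r)_+,\qquad M_m:=\max_{r\ge v_s}g_m(r). \tag{2}
$$
The maximum exists because $g_m$ is nonnegative, upper semicontinuous and eventually zero.

The seller's expected revenue is $\pi(r)=v_s+g_n(r)$. A seller who presumes $m$ bidders would infer the curve $v_s+g_m$ from the same prices. I measure performance by the *share* $g_n(r)/M_n$. Since $v_s\ge0$, any guarantee for this share also holds for $\pi(r)/\max\pi$.

### 2.2 Data and auction-specific heterogeneity

The seller observes payments and covariates $(Y_l,X_l)$, $l=1,\dots,L$, from auctions with nonbinding reserve prices. She knows $v_s$ and integer bounds $2\le\underline n<\bar n$, where $\bar n=\infty$ is allowed.

**Assumption 1.** *Values in auction $l$ are $\exp(X_l^\top\beta)V_{il}$, $i=1,\dots,n$, and $Y_l$ is the second highest of them. The vectors $(X_l,V_{1l},\dots,V_{nl})$ are i.i.d. across auctions, and:*

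1. *$X_l$ has compact support and a positive definite variance matrix.*
2. *$X_l$ is independent of $(V_{1l},\dots,V_{nl})$.*
3. *The $V_{il}$ are i.i.d. with a c.d.f. $F_V$ that has a Lipschitz density on its support $[\underline v,\bar v]\subset[0,\infty)$, and $v_s\in[\underline v,\bar v)$.*
4. *$n$ is an unknown integer with $\underline n\le n\le\bar n$.*

Conditions 1–3 are those of Zincenko (2026), and condition 4 replaces knowledge of $n$. As in that paper, the reserve price is chosen for an object with covariates normalized to zero. It must be set using the sample alone.

## 3 Sensitivity to the number of bidders

The convenient index for the number of bidders is
$$
\kappa_m:=(1-1/m)^{-1/2},
$$
which decreases from $\sqrt2$ to $1$ as $m$ goes from $2$ to $\infty$. Note that $\rho^2=\kappa_{\bar n}/\kappa_{\underline n}$. Define also
$$
J(q):=\sum_{j\ge1}\frac{2q^j}{(j+1)(j+2)},
$$
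which increases from $J(0)=0$ to $J(1)=1$.

**Lemma 1.**

1. *Fix $y\in(0,1)$ and regard $b:=a_m(y)-y$ as a function of $\kappa=\kappa_m\in[1,\sqrt2]$. Then $b$ is continuous and concave, and for $\kappa>1$,*
$$
\frac{d\log b}{d\log\kappa}=1-J[q_m(y)]\in(0,1). \tag{3}
$$
2. *For each $m\in[2,\infty]$, the function $a_m$ is increasing and concave, and $\sqrt y\le a_m(y)\le2\sqrt y$. Moreover, $a_m(y)/\sqrt{2y}\to\kappa_m$ as $y\downarrow0$.*

Here $b$ is the probability that exactly one bidder meets the reserve price. It is the only component of revenue that prices do not reveal. The next proposition translates the lemma into bounds on revenue.

**Proposition 1.** *The following hold for every price distribution and every $r\ge v_s$.*

1. *If $2\le m\le m'\le\infty$, then $g_{m'}(r)\le g_m(r)\le(\kappa_m/\kappa_{m'})\,g_{m'}(r)$.*
2. *If $\kappa_n=(1-\theta)\kappa_{\bar n}+\theta\kappa_{\underline n}$ with $\theta\in[0,1]$, then*
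$$
0\le g_n(r)-(1-\theta)g_{\bar n}(r)-\theta g_{\underline n}(r)\le\theta(1-\theta)\,\frac{1-\rho}{2}\,g_{\bar n}(r).
$$

Thus all net revenue curves compatible with a given price distribution lie within a factor $\sqrt2$ of one another. Presuming more bidders lowers the inferred revenue, because the same prices must then come from weaker bidders.

## 4 Revenue guarantees

### 4.1 Known price distribution

Suppose that $\mathbb P(W>v_s)>0$. Otherwise every $g_m$ vanishes, and both rules below are defined to choose $v_s$.

The first rule maximizes $g_{n^\circ}$, where
$$
1-\frac1{n^\circ}:=\sqrt{\Big(1-\frac1{\underline n}\Big)\Big(1-\frac1{\bar n}\Big)}.
$$

For the second rule, let $\mathcal A:=\{r\ge v_s:g_{\underline n}(r)\ge M_{\bar n}\}$. Among lotteries supported on at most two points of $\mathcal A$, let $\mu^\circ$ maximize
$$
\nu(\mu):=\frac{g_{\underline n}(\mu)}{M_{\underline n}}\wedge\frac{g_{\bar n}(\mu)}{M_{\bar n}}.
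$$
A maximizer exists because $\mathcal A$ is compact and the objective is upper semicontinuous. Finally, set $\gamma(m,n):=(\kappa_m/\kappa_n)\wedge(\kappa_n/\kappa_m)$.

**Theorem 1.** *The following hold for every price distribution and every $n\in[\underline n,\bar n]$.*

1. *If $r$ maximizes $g_m$ for some $m\in[2,\infty]$, then $g_n(r)\ge\gamma(m,n)M_n$. In particular, every maximizer $r$ of $g_{n^\circ}$ satisfies $g_n(r)\ge\rho M_n$.*
2. *The lottery $\mu^\circ$ satisfies $g_n(\mu^\circ)\ge\frac{1+\rho}{2}M_n$. Each point $r$ of its support satisfies $g_n(r)\ge\rho^2M_n$.*

The theorem needs neither a density nor a unique optimal reserve price. Table 1 reports some values of the constants.

**Table 1.** Presumed number of bidders and guaranteed shares.

| Information on $n$ | $n^\circ$ | Single reserve price | Lottery |
|---|---|---|---|
| $n\ge2$ | 3.414 | 0.841 | 0.920 |
| $n\ge3$ | 5.449 | 0.904 | 0.952 |
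| $n\ge5$ | 9.472 | 0.946 | 0.973 |
| $n\in\{2,3\}$ | 2.366 | 0.931 | 0.965 |

### 4.2 Estimated price distribution

Theorem 1 covers discrete distributions, so both rules can be applied directly to the data.

1. Regress $\log Y_l$ on $X_l$ and a constant. With the slope estimate $\hat\beta$, set $\hat W_l:=Y_l\exp(-X_l^\top\hat\beta)$.
2. Compute $\hat g_m$ from Eq. (2), using the empirical distribution of the $\hat W_l$.
3. Apply either rule of Section 4.1 to the functions $\hat g_m$.

Up to the convention at jump points, $v_s+\hat g_m$ is the estimator of Zincenko (2026) with $m$ in place of $n$. Each $\hat g_m$ is left-continuous and nondecreasing between consecutive observations. The first rule therefore searches only over observations, and the second only over pairs of observations and a weight.

**Theorem 2.** *Suppose that Assumption 1 holds. Let $\hat\mu$ be the output of either rule. Set $c=\rho$ for the first rule and $c=(1+\rho)/2$ for the second.*

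1. *As $L\to\infty$, $\;[cM_n-g_n(\hat\mu)]_+=O_p(L^{-1/2})$.*
2. *If there are no covariates, or if the true $\beta$ is used in step 1, then for every $L$,*
$$
\mathbb E\,g_n(\hat\mu)\ge cM_n-\frac{77(\bar v-v_s)}{\sqrt L}.
$$

The constant 77 does not depend on $n$ or $F_V$, and I have not optimized it. Neither rule uses a tuning parameter or trims the range of reserve prices.

## 5 Impossibility results

### 5.1 Fixed number of bidders

A *procedure* is any measurable, possibly randomized, map from the sample to a reserve price $\hat r$.

**Theorem 3.** *Fix $v_s$, $\underline n$, $\bar n$ and $\varepsilon>0$. There are two data-generating processes that satisfy Assumption 1, have infinitely differentiable value densities, and induce the same law of $(Y_l,X_l)$, such that for every $L$ and every procedure:*

1. *Under at least one of them, $\mathbb P\{g_n(\hat r)\le(\rho+\varepsilon)M_n\}\ge\frac12$.*
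2. *Under at least one of them, $\mathbb E\,g_n(\hat r)\le\big(\frac{1+\rho}2+\varepsilon\big)M_n$.*

Together, Theorems 2 and 3 show that $\rho$ is the largest share that can be secured, up to a vanishing error, with probability approaching one. Likewise, $(1+\rho)/2$ is the largest share that can be secured asymptotically in expectation. Part 1 is stated in probability because even a deterministic procedure can use the sample as a randomization device.

In the example, almost all prices are close to one low level, and a very high price occurs rarely. A high price requires two enthusiastic bidders, and the data do not reveal how often there is exactly one. With few bidders this happens often enough to justify a high reserve price, while with many it does not.

The same example gives the exact cost of any particular misspecification.

**Proposition 2.** *Fix $m\in[2,\infty]$, an integer $n\ge2$ and $\varepsilon>0$. There is a data-generating process with $n$ bidders, satisfying conditions 1–3 of Assumption 1, under which every maximizer $r$ of $g_m$ has $g_n(r)\le[\gamma(m,n)+\varepsilon]M_n$.*

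When only $n\ge2$ is known, presuming $m=2$ or $m=\infty$ therefore guarantees exactly $2^{-1/2}$. By Proposition 1, the latter choice is the one that maximizes worst-case revenue. The best integer choices, $m=3$ and $m=4$, guarantee exactly $\sqrt{2/3}\approx0.816$.

If the value density is assumed positive at $\underline v$, then $n$ is identified, because $\mathbb P(W\le w)$ is of order $(w-\underline v)^{n-1}$ near $\underline v$. This does not improve the worst-case expected share at any given sample size. For fixed $L$, mix each value distribution in Theorem 3 with a uniform distribution on the same support. As the uniform weight tends to zero, the sample laws converge in total variation and the revenue curves converge uniformly. Part 2 then continues to hold, with processes that depend on $L$.

### 5.2 Varying number of bidders

Now let the number of bidders $N$ be drawn anew in each auction, independently of values and covariates. Its law is unknown and has finite support in $\{2,3,\dots\}$, with no known upper bound. The reserve price is set before $N$ is drawn. Let $g$ be the expected net revenue and let $M:=\max g$.

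**Theorem 4.** *For every $\varepsilon>0$, there are finitely many such data-generating processes with the following properties. They satisfy conditions 1–3 of Assumption 1 and induce the same law of $(Y_l,X_l)$. For every $L$ and every procedure, $\mathbb E\,g(\hat r)\le\varepsilon M$ under at least one of them.*

Ignorance of a constant number of bidders thus costs less than 8% of revenue in large samples. Unrestricted unobserved variation in that number can cost almost all of the net revenue.

## 6 Concluding remarks

In the symmetric IPV model with constant participation, transaction prices support a nearly optimal reserve price even when they identify neither the number of bidders nor the value distribution. This paper gives the exact guarantees and simple rules that attain them.

Two questions remain open. First, the least favorable distributions here are bimodal, and their supports and Lipschitz constants are unrestricted as $\varepsilon\downarrow0$. The guarantees remain valid under shape restrictions such as increasing virtual values, but I do not determine the best constants under such restrictions. Second, Theorem 4 uses widely dispersed numbers of bidders. The best guarantee when $N$ varies within a known bounded range is not determined here.

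## Appendix: Proofs

### A.1 Auxiliary lemmas

Call $a:[0,1]\to[0,1]$ a *sale function* if it is continuous and nondecreasing, with $a(0)=0$ and $a(1)=1$. Given $a$, let $g$ and $\tilde g$ be defined by Eq. (2) from the laws of $W$ and $\tilde W$, with $a$ in place of $a_m$. For $\delta\ge0$, write $r_\delta:=(r-\delta)\vee v_s$.

**Lemma A.1.** *If $\tilde W\le W+\delta$, then $\tilde g(r)\le g(r_\delta)+\delta$ for all $r\ge v_s$.*

**Lemma A.2.** *Let $W$ have finite support in $(v_s,\infty)$. Fix $\eta>0$ and finitely many sale functions. There are $\delta>0$ and a random variable $\tilde W$ with support $[v_s,\bar v]$, for some finite $\bar v$, such that:*

1. *For each of the sale functions and all $r\ge v_s$, $\;g(r)-\eta\le\tilde g(r)\le g(r_\delta)+\eta$.*
2. *For every law of $N$ with finite support in $\{2,3,\dots\}$, the variable $\tilde W$ is distributed as the second highest of $N$ i.i.d. values that have an infinitely differentiable density on $[v_s,\bar v]$.*

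### A.2 Proofs of the results in the main text

#### Proof of Lemma 1

**1.** Let $m$ be finite, and write $q=q_m(y)$, $x=(m-1)q$ and $\ell=\log(1-q)$. By Eq. (1),
$$
1-y=(1-q)^{m-1}(1+x),\qquad b=mq(1-q)^{m-1}=(1-y)\frac{mq}{1+x}.
$$
Differentiating the logarithm of the first identity at fixed $y$ gives
$$
0=\ell+\frac q{1+x}-\frac{m(m-1)q}{(1-q)(1+x)}\frac{dq}{dm}.
$$
Since $\ell<-q$, it follows that
$$
\frac{dq}{dm}=\frac{(1-q)[(1+x)\ell+q]}{m(m-1)q}<0.
$$
The second identity, together with $(m-1)q^2+q=q(1+x)$, now yields
$$
\frac{d\log b}{dm}=\frac{1-q}{m(1+x)}+\frac1{q(1+x)}\frac{dq}{dm}=\frac{(1-q)(q+\ell)}{m(m-1)q^2}.
$$
Because $d\log\kappa_m/dm=-1/[2m(m-1)]$,
$$
\frac{d\log b}{d\log\kappa}=\frac{2(1-q)(-\ell-q)}{q^2}=2(1-q)\sum_{j\ge0}\frac{q^j}{j+2}=1-J(q).
$$

This proves Eq. (3), so $b$ increases and $b/\kappa$ decreases in $\kappa$. Since $q$ increases in $\kappa$, the derivative $b'(\kappa)=(b/\kappa)[1-J(q)]$ is a product of positive decreasing functions. Hence $b$ is concave.

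For continuity at $\kappa=1$, put $q=\lambda/m$ in Eq. (1). As $m\to\infty$, the right-hand side converges to $1-(1+\lambda)e^{-\lambda}$, which is continuous and strictly increasing in $\lambda$. Thus $mq_m(y)$ converges to the $\lambda$ that defines $a_\infty(y)$, and $a_m(y)\to a_\infty(y)$.

**2.** We have $a_m'(y)=(1-q)/[(m-1)q]$ for finite $m$, and $a_\infty'(y)=1/\lambda$. Both are positive and decreasing in $y$.

By part 1, $a_\infty(y)\le a_m(y)\le a_2(y)=2\sqrt y-y$. Moreover,
$$
a_\infty(y)^2-y=e^{-\lambda}(e^{-\lambda}-1+\lambda)\ge0.
$$

As $y\downarrow0$, we have $y\sim m(m-1)q^2/2$ and $a_m(y)\sim mq$. For $m=\infty$, we have $y\sim\lambda^2/2$ and $a_\infty(y)\sim\lambda$. The stated limit follows. ∎

#### Proof of Proposition 1

Let $y=S(r)$. If $y\in\{0,1\}$, then $g_m(r)$ does not depend on $m$ and both claims are immediate. Otherwise $g_m(r)=(r-v_s)b(\kappa_m)+T$, where $T\ge0$ does not depend on $m$.

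**1.** This follows because $b$ increases and $u:=b/\kappa$ decreases in $\kappa$.

**2.** The lower bound is the concavity of $b$. For the upper bound, I first show that
$$
|u'(\kappa)|=\frac{bJ(q)}{\kappa^2}\le\frac{\sqrt y}{3e}. \tag{A.1}
$$

The integral in Eq. (1) gives $y\ge m(m-1)q^2(1-q)^{m-2}/2$, and hence $b\le\kappa\sqrt{2y}\,(1-q)^{m/2}$. Since $6j\le(j+1)(j+2)$ for every integer $j$, we also have $J(q)\le-\frac13\log(1-q)$. Finally, $t^{m/2}\log(1/t)\le2/(em)$ on $(0,1]$. Combining these three bounds,
$$
\frac{bJ(q)}{\kappa^2}\le\frac{2\sqrt{2y}}{3e\,m\kappa_m}.
$$
The function $m\kappa_m=m^{3/2}/(m-1)^{1/2}$ increases on $[2,\infty)$ and equals $2\sqrt2$ at $m=2$. This proves Eq. (A.1).

Using $\kappa_n=(1-\theta)\kappa_{\bar n}+\theta\kappa_{\underline n}$ and the monotonicity of $u$,
$$
\begin{aligned}
b(\kappa_n)-(1-\theta)b(\kappa_{\bar n})-\theta b(\kappa_{\underline n})
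&=(1-\theta)\kappa_{\bar n}[u(\kappa_n)-u(\kappa_{\bar n})]+\theta\kappa_{\underline n}[u(\kappa_n)-u(\kappa_{\underline n})]\\
&\le\theta(1-\theta)\,\kappa_{\underline n}(\kappa_{\underline n}-\kappa_{\bar n})\frac{\sqrt y}{3e}.
\end{aligned}
$$
Now $\kappa_{\underline n}(\kappa_{\underline n}-\kappa_{\bar n})=\kappa_{\underline n}^2(1-\rho^2)\le4(1-\rho)$, and $4/(3e)<1/2$. Multiply by $r-v_s$, and note that $(r-v_s)\sqrt y\le g_{\bar n}(r)$ by Lemma 1.2. ∎

#### Proof of Theorem 1

**1.** If $m\le n$, Proposition 1.1 gives
$$
g_n(r)\ge(\kappa_n/\kappa_m)M_m\ge(\kappa_n/\kappa_m)M_n.
$$
If $m\ge n$, it gives $g_n(r)\ge M_m\ge(\kappa_m/\kappa_n)M_n$. Since $\kappa_{n^\circ}=(\kappa_{\underline n}\kappa_{\bar n})^{1/2}$, we have $\gamma(n^\circ,n)\ge\rho$.

**2.** The proof has three steps.

*Step 1: the set $\mathcal A$.* For $m\in[\underline n,\bar n]$, every maximizer $r$ of $g_m$ lies in $\mathcal A$, because $g_{\underline n}(r)\ge M_m\ge M_{\bar n}$. Moreover, each $r\in\mathcal A$ satisfies
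$$
g_n(r)\ge\frac{\kappa_n}{\kappa_{\underline n}}M_{\bar n}\ge\frac{\kappa_n}{\kappa_{\underline n}}\frac{\kappa_{\bar n}}{\kappa_n}M_n=\rho^2M_n.
$$

*Step 2: the extreme values of $n$.* Put $c=(1+\rho)/2$, $\nu^\circ=\nu(\mu^\circ)$ and $z=M_{\underline n}/M_{\bar n}\in[1,\rho^{-2}]$. Define $A=1-\rho^2z\ge0$ and $B=1-1/z\ge0$.

By Proposition 1.1, a maximizer of $g_{\bar n}$ has share at least $1-B$ under $\underline n$. A maximizer of $g_{\underline n}$ has share at least $1-A$ under $\bar n$. Since $\rho<1$, we have $A+B>0$. Choose the first maximizer with probability $A/(A+B)$ and the second otherwise. Under either extreme, the expected share falls short of one by at most
$$
\frac{AB}{A+B}\le\frac{A+B}4=\frac{2-\rho^2z-1/z}4\le\frac{1-\rho}2.
$$
Hence $\nu^\circ\ge c$.

*Step 3: intermediate values of $n$.* Take $\theta$ as in Proposition 1.2 and let $\bar M=(1-\theta)M_{\bar n}+\theta M_{\underline n}$. The lower bound in that proposition gives $g_n(\mu^\circ)\ge\nu^\circ\bar M$.

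Let $r^*$ maximize $g_n$. The point mass at $r^*$ is feasible by Step 1, so $r^*$ has share at most $\nu^\circ$ under one of the two extremes. Both $(1-\theta)M_{\bar n}$ and $\theta M_{\underline n}$ are at least $\theta(1-\theta)M_{\bar n}$. Therefore
$$
(1-\theta)g_{\bar n}(r^*)+\theta g_{\underline n}(r^*)\le\bar M-\theta(1-\theta)(1-\nu^\circ)M_{\bar n}.
$$
Since $(1-\rho)/2=1-c$, the upper bound in Proposition 1.2 yields
$$
M_n\le\bar M+\theta(1-\theta)(\nu^\circ-c)M_{\bar n}\le(1+\nu^\circ-c)\bar M\le\frac{\nu^\circ}{c}\bar M.
$$
Thus $g_n(\mu^\circ)\ge\nu^\circ\bar M\ge cM_n$. ∎

#### Proof of Theorem 2

Drop the subscript $n$ and write $D=\bar v-v_s$. Assumption 1 implies $0<M\le D$. Let $W_l=Y_l\exp(-X_l^\top\beta)$, and let $S^\sharp$ and $g^\sharp$ be computed from the empirical distribution of the $W_l$.

*Step 1: sampling error.* Almost surely $S^\sharp=H_L\circ S$, where $H_L$ is the empirical c.d.f. of the independent uniform variables $S(W_l)$. Define
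$$
y_0=\Big(\frac M{4D}\Big)^2,\qquad Z=\sup_{y_0\le y\le1}\Big|\frac{H_L(y)}y-1\Big|,\qquad\Delta=MZ+\int_{v_s}^{\bar v}|S^\sharp-S|.
$$
The process $H_L(y)/y$ is a martingale as $y$ decreases. Doob's inequality therefore gives $\mathbb EZ^2\le4/(Ly_0)$. Also $\mathbb E|S^\sharp(r)-S(r)|\le1/(2\sqrt L)$ for each $r$. Hence
$$
\mathbb E\Delta\le8.5\,D/\sqrt L. \tag{A.2}
$$

Since $a$ is increasing and concave with $a(0)=0$, we have $|a(y')-a(y)|\le a(y)|y'/y-1|$ for $y>0$. Together with $(r-v_s)a[S(r)]\le M$, this gives
$$
|g^\sharp(r)-g(r)|\le\Delta\qquad\text{if }S(r)\ge y_0. \tag{A.3}
$$

Next, $a(y)\ge y$ implies $g\le D\,a\circ S$ and $g^\sharp\le D\,a\circ S^\sharp$. By Lemma 1.2, $Da(y_0)\le M/2$, and so $Da[H_L(y_0)]\le(1+Z)M/2$. Therefore
$$
g(r)\le M/2\quad\text{and}\quad g^\sharp(r)\le M/2+\Delta\qquad\text{if }S(r)<y_0. \tag{A.4}
$$
In particular, Eq. (A.3) applies at a maximizer of $g$, so $\max g^\sharp\ge M-\Delta$.

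*Step 2: homogenization error.* Let $\delta=\max_l|\hat W_l-W_l|$ and $\Gamma=\Delta+\delta$. Since $W$ is bounded and has a bounded density, $\log W$ has finite variance. Thus $\hat\beta-\beta=O_p(L^{-1/2})$. Boundedness of $X_l$ and $W_l$ then gives $\delta=O_p(L^{-1/2})$. In part 2 of the theorem, $\delta=0$.

Apply Lemma A.1 in both directions to the two empirical distributions, coupled by the index $l$. This gives
$$
\max\hat g\ge M-\Gamma,\qquad g^\sharp(r_\delta)\ge\hat g(r)-\delta.
$$

*Step 3: conclusion.* Apply Theorem 1 to the empirical distribution of the $\hat W_l$. It shows that $\hat g(\hat\mu)\ge c(M-\Gamma)$. Since $\rho^2\ge1/\sqrt2$, it also shows that $\hat g(r)\ge(M-\Gamma)/\sqrt2$ on the support of $\hat\mu$.

Suppose that $\Gamma\le M/9$. For each support point $r$,
$$
g^\sharp(r_\delta)-\Delta\ge\frac{M-\Gamma}{\sqrt2}-\Gamma\ge\frac{4\sqrt2-1}{9}M>\frac M2.
$$
By Eq. (A.4), $S(r_\delta)\ge y_0$. Eq. (A.3) then gives $g(r_\delta)\ge\hat g(r)-\Gamma$.

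The function $g(r)=(r-v_s)[1-F_V(r)^n]+\int_r^\infty S$ is Lipschitz, say with constant $C$. Averaging over $\hat\mu$ yields $g(\hat\mu)\ge cM-2\Gamma-C\delta$.

If instead $\Gamma>M/9$, then $g(\hat\mu)\ge0>cM-9\Gamma$. In both cases,
$$
g(\hat\mu)\ge cM-9\Gamma-C\delta.
$$
Both parts now follow from Eq. (A.2). ∎

#### Proof of Theorem 3

For $\tau>0$ and small $y>0$, let $H=1/(\tau\sqrt{2y})$. Consider the price distribution
$$
\mathbb P(W=v_s+1)=1-y,\qquad\mathbb P(W=v_s+H)=y.
$$
Call $r$ *low* if $r\le v_s+1$ and *high* otherwise.

Every low $r$ gives $g_m(r)=1-y+yH$. Every high $r$ gives $g_m(r)\le Ha_m(y)$, with equality at $r=v_s+H$. By Lemma 1.2, as $y\downarrow0$,
$$
g_m(r)\to1\ \text{ for low }r,\qquad\max_{r\text{ high}}g_m(r)\to\frac{\kappa_m}{\tau}. \tag{A.5}
$$

Let $n_1=\underline n$. Let $n_2=\bar n$ if $\bar n$ is finite, and otherwise let $n_2$ be a large integer. In either case we can arrange that $\rho':=(\kappa_{n_2}/\kappa_{n_1})^{1/2}\le\rho+\varepsilon/2$. Take $\tau=(\kappa_{n_1}\kappa_{n_2})^{1/2}$.

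By Eq. (A.5), $M_{n_1}\to1/\rho'$ and $M_{n_2}\to1$. Thus every low reserve price has share at most $\rho'+o(1)$ under $n_1$. Every high reserve price has share at most $\rho'+o(1)$ under $n_2$. For small $y$, it follows that
$$
\sup_{r\ge v_s}\left[\frac{g_{n_1}(r)}{M_{n_1}}\wedge\frac{g_{n_2}(r)}{M_{n_2}}\right]<\rho+\varepsilon. \tag{A.6}
$$

Now apply Lemma A.2 to $a_{n_1}$ and $a_{n_2}$. After smoothing, the share of $r$ under $n_i$ is at most $[g_{n_i}(r_\delta)+\eta]/(M_{n_i}-\eta)$, with the same $r_\delta$ for both $i$. Hence Eq. (A.6) persists for small $\eta$.

The lemma supplies smooth value distributions that generate the smoothed price distribution with $n_1$ and with $n_2$ bidders. Give both processes the same $\beta$ and the same admissible covariate distribution. They then satisfy Assumption 1 and have identical observables. All values are at least $v_s$, so a reserve price below $v_s$ is equivalent to $v_s$.

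Any procedure has the same law under the two processes. By Eq. (A.6), the two sets $\{r:g_{n_i}(r)\le(\rho+\varepsilon)M_{n_i}\}$ cover all reserve prices. One of them therefore contains $\hat r$ with probability at least $1/2$, which proves part 1.

Shares never exceed one, so the two shares of any $r$ sum to at most $1+\rho+\varepsilon$. Taking expectations proves part 2. ∎

#### Proof of Proposition 2

The case $m=n$ is trivial. Otherwise use the preceding two-point distribution, smoothed by Lemma A.2 for $a_m$ and $a_n$. Every maximizer $r$ of $\tilde g_m$ satisfies $g_m(r_\delta)\ge M_m-2\eta$.

If $m<n$, choose $\tau\in(\kappa_n,\kappa_m)$. For small $y$ and $\eta$, Eq. (A.5) forces $r_\delta$ to be high. The true share of $r$ is then at most $\kappa_n/\tau+o(1)$ as $y,\eta\downarrow0$.

If $m>n$, choose $\tau\in(\kappa_m,\kappa_n)$. Now $r_\delta$ must be low, and the true share is at most $\tau/\kappa_n+o(1)$.

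In both cases, taking $\tau$ close to $\kappa_m$ gives the result. ∎

#### Proof of Theorem 4

For a given law of $N$, the probability that at least two bidders meet a threshold is continuous and strictly increasing in the individual probability $q$. The same holds for at least one bidder. Expressing the latter probability in terms of the former defines a sale function $a$, and $g$ is given by Eq. (2) with this $a$.

*Step 1: prices.* Fix an integer $K$ and $t\in(0,1/2)$. I use a discrete equal-revenue distribution, a standard device in pricing lower bounds. Let $W-v_s$ have support $\{t^{-j}:0\le j\le K\}$, with $\mathbb P(W-v_s\ge t^{-j})=t^j$. Then $\mathbb E(W-v_s)\le K+1$. For $1\le j\le K$, we have $S=t^j$ on $I_j:=(v_s+t^{1-j},\,v_s+t^{-j}]$.

*Step 2: participation.* Fix $k\in\{1,\dots,K\}$. List the elements of $\{t^j:0\le j\le K,\ j\ne k\}\cup\{0\}$ as $1=z_0>\dots>z_K=0$. For a large integer $B$, let $N=B^i$ with probability $w_i:=z_{i-1}-z_i$, for $i=1,\dots,K$.

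Take $q=\lambda/B^i$ with $\lambda\in(0,\infty)$, and let $B\to\infty$. The number of bidders meeting the threshold tends to zero if $N<B^i$ and to infinity if $N>B^i$. If $N=B^i$, it is asymptotically Poisson with mean $\lambda$. The probabilities of at least two and of at least one such bidder therefore tend to
$$
z_i+w_i[1-(1+\lambda)e^{-\lambda}]\qquad\text{and}\qquad z_i+w_i(1-e^{-\lambda}).
$$
By monotonicity, the sale function converges pointwise to the continuous function
$$
a^{(k)}(y)=z_i+w_i\,a_\infty\!\Big(\frac{y-z_i}{w_i}\Big),\qquad y\in[z_i,z_{i-1}].
$$

For $j\ne k$, this gives $a^{(k)}(t^j)=t^j$. The point $t^k$ lies in a cell $[z,t^{k-1}]$ with $z\le t^{k+1}$. Lemma 1.2 therefore yields
$$
a^{(k)}(t^k)\ge\sqrt{(t^{k-1}-z)(t^k-z)}\ge(1-t)\,t^{k-1/2}>\tfrac12t^{k-1/2}.
$$

*Step 3: shares.* Let $g^{(k)}$ be the net revenue under the $k$th law of $N$, and let $M^{(k)}$ be its maximum. For large $B$, Steps 1 and 2 give $M^{(k)}\ge1/(2\sqrt t)$ and $g^{(k)}(r)\le K+3$ for $r\notin I_k$. The intervals $I_k$ are disjoint, so
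$$
\sup_{r\ge v_s}\frac1K\sum_{k=1}^K\frac{g^{(k)}(r)}{M^{(k)}}\le\frac1K+2(K+3)\sqrt t.
$$
Choose $K$, then $t$, then $B$, so that this bound holds and is below $\varepsilon$.

As in the proof of Theorem 3, Lemma A.2 preserves the strict inequality and supplies $K$ smooth processes with identical observables. Any procedure has the same law under all of them. Its expected share, averaged over $k$, is therefore below $\varepsilon$. ∎

## Supplementary Material: Proofs of Auxiliary Lemmas

#### Proof of Lemma A.1

Suppose first that $r-\delta\ge v_s$. Then $\mathbb P(\tilde W\ge r)\le\mathbb P(W\ge r_\delta)$ and $(\tilde W-r)_+\le(W-r_\delta)_+$. Since $r-v_s=(r_\delta-v_s)+\delta$ and $a\le1$, the claim follows.

Otherwise $r_\delta=v_s$, and
$$
\tilde g(r)\le(r-v_s)+\mathbb E(W-v_s)_++(v_s+\delta-r)=g(v_s)+\delta.\qquad∎
$$

#### Proof of Lemma A.2

Let $U\in[0,1]$ be independent of $W$, with c.d.f.
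$$
\Phi(z)=\frac{e^{-1/z}}{e^{-1/z}+e^{-1/(1-z)}},\qquad0<z<1.
$$
Every positive power of $\Phi$ or of $1-\Phi$ is infinitely differentiable on $\mathbb R$.

Let $\bar v$ exceed the largest value of $W$ by 2, and take $\delta\in(0,1)$. Using an independent coin, set $\tilde W=W+\delta U$ with probability $1-\delta$, and $\tilde W=v_s+(\bar v-v_s)U$ otherwise.

**1.** Since $W\le W+\delta U\le W+\delta$, Lemma A.1 places the revenue function of $W+\delta U$ between $g(r)$ and $g(r_\delta)+\delta$. The survival functions of $\tilde W$ and $W+\delta U$ differ by at most $\delta$, and both vanish beyond $\bar v$. By uniform continuity of the sale functions, the corresponding revenue functions differ by $o(1)$ uniformly as $\delta\downarrow0$. A small $\delta$ gives the claim.

**2.** Let $P(t)=\mathbb E[Nt^{N-1}-(N-1)t^N]$. This polynomial satisfies $P(0)=0$, $P(1)=1$ and
$$
P'(t)=(1-t)\,\mathbb E[N(N-1)t^{N-2}].
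$$
If $\tilde F$ is the c.d.f. of $\tilde W$, the required value distribution is $F_V=P^{-1}\circ\tilde F$. It is smooth on $(v_s,\bar v)$, because $0<\tilde F<1$ there and $P'>0$ on $(0,1)$.

Let $j+1$ be the smallest value of $N$. Near $0$, the function $P(t)^{1/j}$ equals $t$ times a positive smooth function. Near $1$, the function $[1-P(t)]^{1/2}$ equals $1-t$ times a positive smooth function.

By the inverse function theorem, $F_V$ is a smooth function of $\tilde F^{1/j}$ near $v_s$ and of $(1-\tilde F)^{1/2}$ near $\bar v$. In those neighborhoods, these are rescaled powers of $\Phi$ and $1-\Phi$, respectively, and are therefore smooth. ∎
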